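# Constant-Factor Categorization under Correlational Learning on a Columnar Output Layer

Claude

*Autonomous unpublished manuscript*

**Abstract** We study correlational learning with independent random inputs, a symmetric separable closeness relation, and an output layer of disjoint columns. If closeness is not transitive, no mapping is topographic or stable. We prove that, from any initial weights, the expected time-averaged error of the winner function is nevertheless at most a constant times the error of the best partition of the inputs, plus a term that vanishes as the number of columns and the averaging time grow. The constant depends only on the learning rate and the separation margin, and it is 6 for sufficiently fast learning.

## 1. Introduction

A topographic mapping onto a layer of mutually unconnected columns is a classifier: two inputs excite the same column exactly when they are close. Such a mapping can exist only if closeness is transitive, and closeness defined by the overlap of patterns seldom is.

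We use the binary network of [Sakamoto, Seki, and Kobuchi 2003], which descends from [Willshaw and von der Malsburg 1976]. That paper shows that stable and topographic mappings coincide for separable relations under correlational learning, and it proposes to use this to predict how inputs are eventually categorized. Convergence for one-dimensional layers was studied in [Sakamoto and Kobuchi 2000]. These results concern networks that have a topographic mapping to settle on. We ask what the network computes when there is none. How good are categories that never become stable?

The natural benchmark is the partition that disagrees least with the closeness relation. Finding it is the NP-hard problem of correlation clustering [Bansal, Blum, and Chawla 2004]. The Pivot algorithm approximates it within a factor 3 [Ailon, Charikar, and Newman 2008], and more elaborate algorithms achieve factors below 2 [Cohen-Addad et al. 2024]. We do not improve these factors. We show that the unmodified learning rule has a constant factor of its own. This holds on a columnar layer with sufficiently many columns, for independent inputs, every symmetric separable relation and every fixed learning rate. We know of no earlier approximation guarantee for this model.

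Under fast learning a column acts as a prototype in a list ordered by recency, much as in a similarity cache [Neglia, Garetto, and Leonardi 2022]. Unlike a pivot, this prototype is overwritten by every input it attracts, so it drifts away from the inputs it served. We control this loss by a time reversal symmetry. Related ideas appear in the reversibility of first-come-first-served matching [Adan et al. 2018], in square-root estimates for stable matching on the line [Holroyd et al. 2009], and in non-expansiveness arguments for matching policies [Moyal, Bušić, and Mairesse 2024]. Our way of charging wrongly joined pairs is modeled on the analysis of Pivot. Everything we use is proved below.

## 2. The Model

The input units carry a reflexive symmetric neighborhood relation. An input pattern $X$ is a nonempty set of input units, and $\sigma(X)$ is the set of their neighbors. We fix a nonempty set $I$ of patterns.

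The output graph is a disjoint union of $m\ge2$ complete graphs, called *columns*. A column may be a single unit. With weights $w_{rs}\in[0,1]$, output unit $r$ responds to $X$ with $y_r(X)=\sum_{s\in X}w_{rs}$. The unit with the largest response wins. Units are numbered column by column, and ties go to the smallest number. We write $f(X)$ for the column of the winner.

Fix a learning rule $\delta:\{0,1\}^2\to[0,1]$ and a rate $\alpha\in(0,1)$, and put $\lambda=1-\alpha$. Presenting a pattern $Z$ changes the weights by
$$w_{rs}\leftarrow\lambda w_{rs}+\alpha\,\delta(b_s,c_r),$$
where $b_s$ indicates that $s\in\sigma(Z)$ and $c_r$ indicates that $r$ lies in column $f(Z)$.

The initial weights are arbitrary. The inputs $Z_1,Z_2,\dots$ are independent, with a common law $\pi$ that is positive on $I$. Let $f_t$ be the winner function after $t$ steps, so that step $t$ is won by the column $U_t=f_{t-1}(Z_t)$. Intervals such as $(i,j)$ and $(i,j]$ always denote sets of positive integers.

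## 3. Input Pattern Separability and Categorization Error

Let $R$ be a reflexive relation on $I$. We write $X\sim Y$ for $(X,Y)\in R$ and call such patterns *related*. Except in Proposition 8(2), $R$ is symmetric.

**Definition 1.** Put $v_0=\delta(0,1)-\delta(0,0)$ and $v_1=\delta(1,1)-\delta(1,0)$. The rule is *correlational* if $v_0<0<v_1$. Put
$$\beta(X,Y)=\frac{|X\cap\sigma(Y)|}{|X|},\qquad \kappa(X,Y)=v_1\beta(X,Y)+v_0\bigl(1-\beta(X,Y)\bigr).$$
The relation $R$ is *separable* if $\kappa(X,Y)>0$ for $X\sim Y$ and $\kappa(X,Y)<0$ for $X\not\sim Y$.

This is the $v_0/(v_0-v_1)$-separability of [Sakamoto, Seki, and Kobuchi 2003]. We assume both properties throughout.

**Definition 2.** The *margin* is $a=\min_{X,Y\in I}|\kappa(X,Y)|$. The *memory* $k$ is the least positive integer with $\lambda^k<\alpha a$. Learning is *fast* if $k=1$, that is, if $\alpha>1/(1+a)$.

For example, let the patterns be the single input units and let $R$ be the input neighborhood relation. Then $R$ is separable and $a\ge\min(v_1,-v_0)$, so every finite graph occurs with a margin independent of its size. If moreover $\delta(b,c)$ is 1 for $b=c$ and 0 otherwise, learning is fast for all $\alpha>1/2$.

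**Definition 3.** A function $g$ on $I$ *errs* on $(X,Y)$ if exactly one of $X\sim Y$ and $g(X)=g(Y)$ holds. Its *error* $\operatorname{err}(g)$ is the probability of this for independent $X,Y$ with law $\pi$. Let $\varepsilon$ be the least error of any $g$, with no limit on its number of values. Let $\iota$ be the largest number of pairwise unrelated patterns.

A winner function is topographic exactly when its error is 0.

Fix a function $g$ of error $\varepsilon$. Its level sets are called *classes*, and a pair on which it errs is a *wrong pair*. Let $e^+(X)$ be the $\pi$-mass of the related patterns outside the class of $X$. Let $e^-(X)$ be the mass of the unrelated patterns inside that class. Put $e=e^++e^-$, and let $\varepsilon^\pm$ be the means of $e^\pm$. Thus $\varepsilon=\varepsilon^++\varepsilon^-$.

We apply the words "related", "class" and "wrong pair" to steps through their inputs. Let $p_i$ be the mass of the class of step $i$, and let $i^+$ be the next step of that class. The sum of $p_i$ over the steps that are the first of their class is at most 1.

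**Lemma 1.** *For every $i$:*

(a) $\mathbb E\bigl[p_i\mathbf 1(Z_i\not\sim Z_{i^+})\bigr]=\varepsilon^-$.

(b) $\mathbb E\bigl[p_i\,\#\{l\in(i,i^+):Z_l\sim Z_i\}\bigr]=\mathbb E\bigl[p_i\,\#\{l\in(i,i^+):Z_l\sim Z_{i^+}\}\bigr]=\varepsilon^+$.

(c) *For $l<i$, steps $l$ and $i^+$ form a wrong pair with probability $\varepsilon$.*

*Proof.* Condition on $Z_i$, and let $O$ be its class. Then $Z_{i^+}$ has law $\pi(\cdot\mid O)$ and is independent of the inputs in between. Each $Y\notin O$ occurs in between $\pi(Y)/p_i$ times on average. Averaging over $Z_i$ gives (a) and (b). Unconditionally, $Z_{i^+}$ has law $\pi$ and is independent of $Z_l$ for $l<i$, which gives (c). ∎

## 4. X-learning and Traces of Winners

Let $h_t(X,u)\in[0,1]$ be the largest value of $y_r(X)/|X|$ in column $u$ after $t$ steps. We say that $u$ *beats* $v$ for $X$ at time $t$ if $h_t(X,u)>h_t(X,v)$.

At step $t$, every normalized response to $X$ is multiplied by $\lambda$ and then increased by an amount common to all units. The units of column $U_t$ receive the further amount $\alpha\kappa(X,Z_t)$. Hence $\Delta_t=h_t(X,u)-h_t(X,v)$ satisfies
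$$\Delta_t=\lambda\Delta_{t-1}+\alpha d_t,\qquad d_t=\kappa(X,Z_t)\bigl(\mathbf 1(U_t=u)-\mathbf 1(U_t=v)\bigr).\tag{1}$$

**Lemma 2.** *Let $k\le i\le t$. If $d_i>0$ and $d_l\ge0$ for all $l\in(i-k,t]$, then $u$ beats $v$ for $X$ at time $t$.*

*Proof.* We have $\Delta_{i-k}\ge-1$ and $d_i\ge a$. So (1) gives $\Delta_t\ge\lambda^{t-i}(\alpha a-\lambda^k)>0$. ∎

Now fix $T\le m$ and consider steps $1,\dots,T$. Before each of them some column is *unused*, meaning that it has not yet won.

**Definition 4.** Step $i$ is *tidy* if $i\ge k$ and any two steps in $(i-k,i]$ have the same winning column exactly when they have the same class. Let $B_i$ be the set of steps in $(i-k,i]$ that have the class of $i$. Step $i$ is *double* if $|B_i|\ge2$.

If $k=1$, every step is tidy and none is double.

**Lemma 3.** *Let $k\ge2$ and $c=\frac12(16k^3)^{-4k}$, and suppose that $\varepsilon\le c/(8k^2)$. Then the expected number of untidy steps is at most $(4k/c)(1+2k\varepsilon T)$.*

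*Proof.* Call step $j$ an *accident* if it forms a wrong pair with a step in $(j-2k,j)$. This has probability at most $2k\varepsilon$.

I) *If all of the $k-1$ steps preceding $j$ are tidy and $j$ is not an accident, then $j$ is tidy.*

Only the pairs involving $j$ need checking. Let $O$ be the class of $j$.

Suppose first that $O$ occurs in $(j-k,j)$, last at step $i$. Since $i$ and $j-1$ are tidy, the steps in $(i-k,j)$ won by $U_i$ are exactly those of class $O$. These are also exactly the steps there that are related to $j$. By Lemma 2, $U_i$ beats every other column for $Z_j$ at time $j-1$. So $U_j=U_i$, and $j$ is tidy.

Suppose next that $O$ does not occur there. Let $v$ be a column that wins in $(j-k,j)$, last at step $i$. Its wins in $(i-k,i]$ all have the class of $i$, so they are unrelated to $j$. By Lemma 2, an unused column beats $v$. So $U_j$ is none of these columns, and $j$ is tidy.

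II) *Let $s\ge0$ and $s+4k\le T$. Given $Z_1,\dots,Z_s$, all steps in $(s+3k,s+4k]$ are tidy with probability at least $c$.*

Let $E$ be the event that $(s,s+4k]$ contains no wrong pair. It fails with probability at most $8k^2\varepsilon\le c$. It is therefore enough to find an event $H$ of conditional probability at least $2c$ such that $H\cap E$ gives the conclusion. Put $\theta=1/(16k^2)$.

Suppose that every class has mass less than $\theta$. Let $H$ say that the $4k$ steps have distinct classes. Its probability is at least $1-8k^2\theta=1/2$. On $H\cap E$ these steps are pairwise unrelated. For $j\in(s+2k,s+4k]$, Lemma 2 shows that an unused column beats, for $Z_j$, every column that won in $(j-k,j)$. Hence each of the last $k$ steps is tidy.

Suppose instead that a class $O$ has mass at least $\theta$. Let $K$ be the set of columns that win in $(s,s+k]$. Assign each $X\in O$ to its best column within $K$ at time $s+k$, using the tie rule. Some $u\in K$ receives a set $S$ of mass at least $\theta/k$. Let $H$ say that the first $k$ inputs lie in $O$ and the next $3k$ lie in $S$. Its probability is at least $\theta^k(\theta/k)^{3k}\ge2c$.

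On $H\cap E$ all $4k$ inputs are related. Let $j\in(s+k,s+4k]$. By Lemma 2, $U_{s+k}$ beats every column outside $K$ for $Z_j$ at time $s+k$, so $f_{s+k}(Z_j)=u$. Inductively, all steps in $(s+k,j)$ are won by $u$, and by (1) each of them leaves $u$ the winner for $Z_j$. Thus $U_j=u$, and again the last $k$ steps are tidy.

III) Count time 0 as an accident. Let $i$ be untidy, and let $s\le i$ be the last accident up to $i$. By I), the event in II) fails for each of the $\lfloor(i-s)/4k\rfloor$ consecutive blocks of length $4k$ that follow $s$. Hence the expected number of untidy steps is at most
$$\sum_{s=0}^T\mathbb P(s\text{ is an accident})\sum_{d\ge0}(1-c)^{\lfloor d/4k\rfloor}\le(1+2k\varepsilon T)\,\frac{4k}c.\qquad∎$$

**Definition 5.** Step $i$ leaves a *trace*, also denoted $i$, in column $U_i$. The trace is *live* until that column next wins, and the step at which this happens *takes* it.

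For bookkeeping only, we *discard* certain live traces. If $i$ is untidy, its trace is discarded just after step $i$. If $i$ is tidy and double, and its trace is still live after step $i^+$, it is discarded then. Let $A_j$ be the set of live, undiscarded traces just before step $j$.

**Definition 6.** Step $j$ is *regular* in the following two cases, and *irregular* otherwise.

(a) No trace in $A_j$ is related to $j$, and $U_j$ is unused. We then call $j$ *fresh*.

(b) Step $j$ takes a related trace $i\in A_j$, and every trace in $A_j$ related to $j$ is earlier than $i+k$.

The set $A_j$ is determined by $Z_1,\dots,Z_{j-1}$, and regularity of $j$ is determined by $Z_1,\dots,Z_j$. Let $N_{\rm unt}$, $N_{\rm dis}$, $N_{\rm irr}$ and $N_{\rm fr}$ count the untidy steps, discarded traces, irregular steps and fresh steps up to time $T$.

**Lemma 4.** *We have*
$$\mathbb EN_{\rm dis}\le\mathbb EN_{\rm unt}+4(k-1)\varepsilon T,\qquad \mathbb EN_{\rm irr}\le\mathbb EN_{\rm dis}+4(k-1)\varepsilon T.$$
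*In particular, both counts vanish if $k=1$.*

*Proof.* Say that a double step $i$ *disturbs* $j\in(i,i^+]$ if either

1. $j$ forms a wrong pair with a step of $B_i$, or
2. $j=i^+$ and $j$ forms a wrong pair with a step in $(i-k,j)\setminus\{i\}$.

We first show that each $i$ disturbs at most $4(k-1)\varepsilon$ steps on average. Given $Z_i$, step $i$ is double with probability at most $(k-1)p_i$, independently of the later inputs.

Given $Z_1,\dots,Z_i$ and $l\in B_i$, the expected number of steps in $(i,i^+]$ forming a wrong pair with $l$ is $e(Z_l)/p_i$. The choice $l=i$ therefore contributes at most $(k-1)\varepsilon$ to the first kind of disturbance. Each $l\in(i-k,i)$ contributes $\varepsilon$, because step $i$ falls in the class of $l$ with probability $p_l$. For the second kind, the steps before $i$ contribute at most $(k-1)\varepsilon$ by Lemma 1(c). The steps after $i$ contribute at most $(k-1)\varepsilon^+$ by Lemma 1(b). This proves the claim.

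Now let $i$ be tidy and double, and suppose that its trace is live before step $i^+$ and that $i$ does not disturb $i^+$. Within $(i-k,i^+)$, the set $B_i$ is both the set of wins of $U_i$ and the set of steps related to $i^+$. By Lemma 2, step $i^+$ takes the trace. So every discarded tidy step disturbs some step, which proves the first inequality.

For the second, suppose that $j$ is undisturbed and does not take a discarded trace. We show that $j$ is regular. Each $i\in A_j$ is tidy, so the wins of $U_i$ in $(i-k,j)$ form exactly $B_i$. These wins are either all related or all unrelated to $j$. This is trivial if $i$ is not double. If $i$ is double, it holds because $j\le i^+$ and $j$ is undisturbed.

If they are unrelated, an unused column beats $U_i$ for $Z_j$, by Lemma 2. If they are related, $U_i$ beats every column that has not won in $(i-k,j)$. Applying the latter to the latest related trace in $A_j$, if there is one, shows that $j$ is regular. Each discarded trace is taken at most once, so the second inequality follows. ∎

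## 5. Nearly Topographic Mappings and Symmetric Relations

We can now state the main theorem.

**Theorem 5.** *Let $\delta$ be correlational, let $R$ be reflexive, symmetric and separable, and let the output layer consist of $m\ge2$ columns. Let $\alpha\in(0,1)$, with memory $k$. Then for independent inputs with any law $\pi$, any initial weights, any $t_0\ge0$ and any $1\le T\le m$,*
$$\frac1T\sum_{t=t_0}^{t_0+T-1}\mathbb E\operatorname{err}(f_t)\ \le\ C_k\Bigl(\varepsilon+\frac1T\Bigr)+3\sqrt{\frac\iota T}.$$
*The constant $C_k$ depends only on $k$. One can take $C_1=6$, and $C_k=k^{O(k)}$ for $k\ge2$.*

Taking consecutive blocks with $T=m$ gives the same bound for the long-run average.

Unrelated patterns that find no trace may all choose the same unused column, so we must show that fresh steps are rare. We compare the network with an *ideal matching* of the same inputs. In it, steps are processed in order. Step $j$ receives as its *partner* the latest earlier related step that has not yet served as a partner, if there is one. Write $i\lhd j$ if $i$ is the partner of $j$. Let $L$ be the number of steps up to $T$ that receive no partner.

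**Lemma 6.** *Whether $i\lhd j$ depends only on $Z_i,\dots,Z_j$. Moreover, $\mathbb EL\le\sqrt{2\iota T}$.*

*Proof.* For $i<j$, we have $i\lhd j$ if and only if $Z_i\sim Z_j$ and no $l\in(i,j)$ satisfies $i\lhd l$ or $l\lhd j$. This determines the matching by induction on $j-i$ and proves the first claim. Since $R$ is symmetric, the characterization is invariant under time reversal. Reversing the input sequence therefore reflects the matching.

Let $q_l(X)$ be the probability that a step with input $X$ is the partner of none of the next $l$ steps. It is nonincreasing in $l$. By reflection, step $j$ with input $X$ receives no partner with probability $q_{j-1}(X)$. Thus
$$\mathbb EL=\sum_X\pi(X)S_T(X),\qquad\text{where } S_t(X)=\sum_{l=0}^{t-1}q_l(X).$$

Fix $t\ge1$. Call $j\le t$ *isolated* if it receives no partner and is the partner of no step up to $t$. Two isolated steps are unrelated, since otherwise the later one would have found a partner. So there are at most $\iota$ of them. Given $Z_j$, the two conditions for isolation concern the past and the future respectively, and are independent. Therefore
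$$\iota\ \ge\ \sum_X\pi(X)\sum_{j=1}^tq_{j-1}(X)\,q_{t-j}(X)\ \ge\ \sum_X\pi(X)\,S_t(X)\,q_{t-1}(X).$$
Since $S_t^2-S_{t-1}^2\le2S_tq_{t-1}$, summing over $t\le T$ gives $\sum_X\pi(X)S_T(X)^2\le2\iota T$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 7.** $\mathbb EN_{\rm fr}\le\sqrt{2\iota T}+\mathbb EN_{\rm irr}+\mathbb EN_{\rm dis}+(k-1)(3\varepsilon T+1)$.

*Proof.* Call $j$ *ambiguous* if it has a partner $i$ and some $l\in(i-k,i)$ is related to $j$ but is not in the class of $i$. Let $N_{\rm amb}$ count the ambiguous steps up to $T$.

I) Let $A_j^*$ be the set of steps before $j$ that have not served as partners before step $j$. Consider $\Phi_j=|A_j^*\setminus A_j|$, which starts at 0. Adding the new step to both sets does not change it. A discard or an irregular step increases it by at most 1.

Suppose that $j$ is fresh. If it has a partner, that partner is related to $j$ and so lies outside $A_j$. Hence $\Phi$ decreases by 1. If it has no partner, $\Phi$ is unchanged.

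Suppose that $j$ is regular and takes a trace $l$. If $l\notin A_j^*$, then $\Phi$ does not increase. Otherwise $j$ has a partner $i\ge l$. If $i=l$ or $i\notin A_j$, then $\Phi$ is unchanged. In the remaining case $\Phi$ increases by 1, and $l<i<l+k$ by regularity. Both traces are live, so they lie in different columns. Since $i$ is tidy, they have different classes, and so $j$ is ambiguous.

As $\Phi$ is never negative, we conclude that
$$N_{\rm fr}\le L+N_{\rm irr}+N_{\rm dis}+N_{\rm amb}.$$

II) By Lemma 6, the event $i\lhd j$ is independent of the inputs before $i$. Condition on $Z_i,\dots,Z_j$ with $i\lhd j$. A fixed $l<i$ witnesses ambiguity with probability at most $e^+(Z_j)$ if $i$ and $j$ have the same class, and at most $e^+(Z_j)+p_j$ otherwise. Hence
$$\mathbb EN_{\rm amb}\le(k-1)\Bigl(\varepsilon^+T+\mathbb E\sum_{j\le T}p_j\mathbf 1(j\text{ has a partner of another class})\Bigr).$$
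Steps that are the first of their class contribute at most 1 to the last sum. Every other step has the form $j=i^+$. Its partner is $i$ unless $Z_i\not\sim Z_j$ or some step in between is related to $i$ or to $j$. By Lemma 1, these steps contribute at most $(\varepsilon^-+2\varepsilon^+)T$. So $\mathbb EN_{\rm amb}\le(k-1)(3\varepsilon T+1)$, and Lemma 6 finishes the proof. ∎

*Proof of Theorem 5.* Since the initial weights are arbitrary, we may condition on the weights at time $t_0$ and assume that $t_0=0$.

For each $j\le T$, draw an extra pattern $Z_j'$ with law $\pi$, independent of everything else. Then $\mathbb E\operatorname{err}(f_{j-1})$ is the probability that $f_{j-1}$ errs on $(Z_j,Z_j')$. Given the past, these two patterns are exchangeable. An error can occur in only three ways:

- They form a wrong pair. This has probability $\varepsilon$.
- They are *joined*: they have different classes and the same column.
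- They are *split*: they have the same class and different columns.

I) *Joined pairs.* Suppose that each of the two patterns would make step $j$ regular of type (b). Then the live trace of their common column is related to both, and it lies outside the class of at least one. By exchangeability,
$$\mathbb P(\text{joined at }j)\le2\,\mathbb P(j\text{ is irregular or fresh})+2\,\mathbb E\sum_{i<j}e^+(Z_i)\mathbf 1(j\text{ takes }i).$$
Each trace is taken at most once. Therefore
$$\sum_{j\le T}\mathbb P(\text{joined at }j)\le2\,\mathbb EN_{\rm irr}+2\,\mathbb EN_{\rm fr}+2\varepsilon^+T.\tag{2}$$

II) *Split pairs.* Given $Z_1,\dots,Z_j$, the pattern $Z_j'$ has the class of $j$ with probability $p_j$. So steps that are the first of their class contribute at most 1 in total. For any other step write $j=i^+$, noting that $p_j=p_i$ and that each $i$ arises from at most one $j$.

Suppose that $i\notin A_j$. Then $i$ was discarded, or was taken by an irregular step, or was taken by a related step in $(i,i^+)$. By Lemma 1(b), the total contribution of this case is at most
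$$\mathbb EN_{\rm dis}+\mathbb EN_{\rm irr}+\varepsilon^+T.$$

Suppose that $i\in A_j$. In a split pair, at least one of the two patterns does not choose $U_i$. At the cost of a factor 2, assume that it is $Z_j$. Then either $j$ is irregular, or $Z_i\not\sim Z_j$, or $j$ takes another related trace $l\in A_j$ with $l>i-k$. If $l>i$, this is a step in $(i,i^+)$ related to $i^+$. If $l<i$, then $l$ is not in the class of $i$, because $i$ is tidy and $U_l\ne U_i$. So $l$ and $i^+$ form a wrong pair. By Lemma 1, the total contribution of this case is at most
$$2\bigl(\mathbb EN_{\rm irr}+\varepsilon^-T+\varepsilon^+T+(k-1)\varepsilon T\bigr).$$

Adding these contributions gives
$$\sum_{j\le T}\mathbb P(\text{split at }j)\le1+\mathbb EN_{\rm dis}+3\,\mathbb EN_{\rm irr}+\varepsilon^+T+2k\varepsilon T.\tag{3}$$

III) Combining (2), (3) and Lemma 7, we obtain
$$\sum_{t=0}^{T-1}\mathbb E\operatorname{err}(f_t)\le(2k+4)\varepsilon T+1+2\sqrt{2\iota T}+7\,\mathbb EN_{\rm irr}+3\,\mathbb EN_{\rm dis}+2(k-1)(3\varepsilon T+1).$$
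If $k=1$, the last three terms vanish, and the theorem holds with $C_1=6$.

Let $k\ge2$. If $\varepsilon\le c/(8k^2)$, Lemmas 3 and 4 bound the last three terms by $k^{O(k)}(\varepsilon T+1)$. If $\varepsilon>c/(8k^2)$, the theorem is trivial as soon as $C_k\ge8k^2/c$. ∎

The theorem gives a quantitative form of the equivalence between stable and topographic mappings. Let $D_t$ be the probability that $f_{t+1}(X)\ne f_t(X)$, where $X$ has law $\pi$ and is independent of the inputs.

**Corollary.** *Under the assumptions of Theorem 5, the average of $D_t$ over $t_0\le t<t_0+T$ obeys the same upper bound. Under fast learning,*
$$\varepsilon\ \le\ \frac1T\sum_{t=t_0}^{t_0+T-1}D_t\ \le\ 6\Bigl(\varepsilon+\frac1T\Bigr)+3\sqrt{\frac\iota T}.$$

*Proof.* If $f_t$ does not err on $(X,Z_{t+1})$, then (1) shows that $X$ keeps its column. Thus $D_t\le\mathbb E\operatorname{err}(f_t)$. If $k=1$, Lemma 2 shows that $f_{t+1}(X)=U_{t+1}$ exactly when $X\sim Z_{t+1}$. Every error then causes a change, so $D_t=\mathbb E\operatorname{err}(f_t)\ge\varepsilon$. ∎

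Finally, we show that the factor cannot be close to 1 and that symmetry is needed.

**Proposition 8.** *Consider fast learning.*

(1) *The constant $C_1$ cannot be smaller than 3.*

(2) *For each $n\ge2$ there is a reflexive, separable, nonsymmetric relation, with uniform $\pi$ and a margin independent of $n$, such that $\varepsilon\le1/(4n)$ and, for every $m\ge2$,*
$$\liminf_{t\to\infty}\mathbb E\operatorname{err}(f_t)\ge\frac{n-1}{16n}.$$

*Proof.* (1) We use the standard tight example for Pivot. Take $n\ge3$ equally likely single-unit patterns, all related except for one pair. Then $\varepsilon=2/n^2$ and $\iota=2$. After step $t\ge1$, column $U_t$ attracts exactly the patterns related to $Z_t$. The error is $(n-2)\varepsilon$ if $Z_t$ belongs to the exceptional pair, and $\varepsilon$ otherwise. So $\mathbb E\operatorname{err}(f_t)=(3-6/n)\varepsilon$. Now let $T=m\to\infty$, and then $n\to\infty$.

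(2) Let each input unit be its own only neighbor. Take disjoint patterns $Q_1,\dots,Q_n$ of a fixed size greater than $(v_0-v_1)/v_0$, and single-unit patterns $P_r\subset Q_r$. Apart from reflexivity, the separable relation consists only of $P_r\sim Q_r$. The classes $\{P_r,Q_r\}$ have error $1/(4n)$.

Lemma 2 does not use symmetry and holds at all times. For $k=1$ it shows that $X$ chooses the latest live trace $i$ with $X\sim Z_i$. If there is none, $X$ chooses an unused column or, when all columns are used, the oldest live trace.

By induction, at most one trace of $Q_r$ is live at any time, and none is live just after a presentation of $P_r$. Presenting $P_r$ and then $Q_r$ thus consumes an unused column while one exists, so almost surely all columns are eventually used. From then on, every $Q_r$ for which $P_r$ was presented more recently than $Q_r$ chooses the oldest live trace. For $r\ne s$, both $Q_r$ and $Q_s$ are in this state with probability tending to $1/4$. These $n(n-1)$ ordered pairs are unrelated and each has mass $1/(4n^2)$, which gives the bound. ∎

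## 6. Concluding Remarks

We examined correlational learning on a columnar output layer in the case where no topographic mapping need exist. For symmetric separable relations and independent inputs we obtained two results.

1) At every fixed learning rate, the expected time-averaged error is within a constant factor of the error of the best partition, up to an additive term of order $\sqrt{\iota/m}$ in the long run. The constant depends only on the memory $k$.

2) Under fast learning the best possible constant lies between 3 and 6. The average rate at which patterns change their category then measures the distance of closeness from an equivalence relation, within a factor 6 and the same additive term.

We have not determined the exact constant for fast learning, or whether the factor multiplying $\varepsilon$ must grow with $k$. Our proof also does not cover output graphs with edges between columns.
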